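# Ekeland variational principles with nonconvex perturbations and Hölder stability of efficient points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Banach space ordered by a closed convex cone $K$, we establish a set-valued Ekeland variational principle (EVP) that controls improvements in every direction of $K$, including those obtained at the price of a small deterioration. It holds with exponent $q$ if and only if $K$ satisfies a lower $q$-estimate. The same condition is necessary and sufficient for every nonempty closed bounded set to have a strictly efficient point of order $q$. From this we determine, for every cone, the critical Hölder exponent for the existence of stable efficient points. It is $1/p$ for the positive cone of $L^p$, and at least $1/2$ for every normal cone in a Hilbert space. If no Hölder exponent works, then no modulus works, even for compact convex problems. We also obtain a characterization of cotype. In real vector spaces without topology, we characterize the nonconvex sets that can serve as perturbations in an EVP.

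## 1 Introduction

Ekeland's principle [11] has been carried over to vector optimization in several stages. The first versions perturb the objective by $d(\cdot,\cdot)k_0$, where $k_0$ is one vector of the ordering cone $K$; see [13]. Bednarczuk and Zagrodny [4] replaced $k_0$ by a convex set $H\subset K$, and Gutiérrez, Jiménez and Novo [14] used set-valued metrics. Ha [15] treated set-valued objectives. Liu and Ng [18], Tammer and Zălinescu [21], and Khanh and Quy [17] allowed both the objective and the perturbation to be set-valued. Qiu [20] proved such a principle in a real vector space, for $H+K$ convex, with the very weak boundedness assumption $f(x_0)\not\subset f(X)+\epsilon H+K$. Hamel and Zălinescu [16] unified much of this work.

Enlarging $H$ excludes more improvements at the Ekeland point. However, the principles with perturbation $d(\cdot,\cdot)H$ have two limitations.

First, a convex set $H$ misses many directions. If $K=\ell^2_+$ and $0\notin{\rm cl}(H+K)$, separation shows that, for each $t>0$, only finitely many unit coordinate vectors lie in $tH+K$. To include all directions, one should take the nonconvex set $H_K=\{k\in K:\|k\|=1\}$.

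Second, the conclusion concerns only competitors that are at least as good in every criterion. When $K$ has empty interior, an arbitrarily small change of the data can destroy this property.

The same difficulty occurs in the theory of efficient points. For cones with a bounded base, Borwein and Zhuang [5] obtained density theorems for super efficient points, at which gains are bounded by a multiple of losses. The positive cone of an infinite-dimensional $L^p$ space, $p>1$, has no bounded base. Bednarczuk [2, 3] derived Hölder stability of efficient points from growth conditions, which enter as hypotheses on the problem. Casini and Miglierina [7] studied the geometry of strictly efficient points. Daniilidis, De Bernardi and Miglierina [9] showed that such points exist in every closed bounded convex set when the cone has a bounded base, and that they can be absent in $c_0$. To our knowledge, the existence of efficient points with a power growth rate in every closed bounded set has been known only for cones with a bounded base.

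We show that all these questions are governed by the inequality
$$\Big(\sum_i\|k_i\|^q\Big)^{1/q}\le C\Big\|\sum_i k_i\Big\|,\qquad k_i\in K. \tag{1.1}$$
Our first main result (Theorem 6.4) says that (1.1) is equivalent to an EVP of exponent $q$ that is free of both limitations. It is also equivalent to the following property: every nonempty closed bounded set $A$ contains a point $\bar y$ such that, for some $M$,
$$\|y-\bar y\|^q\le M\,{\rm dist}(\bar y-y,K)\qquad\text{for all }y\in A.$$
The set $A$ is not perturbed, and it need not be convex or weakly closed.

Our second main result (Theorem 7.3) concerns stability. Let $q(K)$ be the infimum of the exponents in (1.1). For each $\alpha<1/q(K)$, every nonempty closed bounded set has efficient points that are $\alpha$-Hölder stable under all small changes of the set. For each $\alpha>1/q(K)$, some compact convex set has none.

The main tool is a Lipschitz separation functional, which cannot be convex unless $K$ has a bounded base. Its construction adapts the supremum over decompositions used to renorm lattices with lower estimates, which goes back to Figiel and Johnson [12].

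Section 2 fixes notation, Section 3 studies lower estimates, and Section 4 constructs the functional. The variational principles are proved in Section 5. Section 6 treats strictly efficient points and cotype, and Section 7 determines the exponent of stability.

## 2 Preliminaries

Let $Y$ be a real vector space and $K\ne\{0\}$ a convex cone in $Y$. We write $y'\le y$ if $y-y'\in K$. For a metric space $(X,d)$ and $f:X\to2^Y$, put $f(X)=\bigcup_x f(x)$ and ${\rm gr}f=\{(x,y):y\in f(x)\}$. As in [20], $f$ is *$K$-sequentially lower monotone* ($K$-slm) if
$$x_n\to x\ \text{ and }\ f(x_n)\subset f(x_{n+1})+K\ \ \forall n\quad\Longrightarrow\quad f(x_n)\subset f(x)+K\ \ \forall n.$$

Whenever a norm appears, $Y$ is a Banach space with closed unit ball $B$, and $K$ is closed. The cone is *normal* with constant $\nu\ge1$ if $\|k\|\le\nu\|k+k'\|$ for all $k,k'\in K$. The *loss* in passing from $y$ to $y'$ is
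$$\ell(y,y')={\rm dist}(y-y',K).$$
This function is continuous and satisfies the triangle inequality. It is at most $\|y-y'\|$, and it vanishes exactly when $y'\le y$. In a Banach lattice it equals $\|(y'-y)^+\|$.

**Definition 2.1.** Let $\bar y\in A\subset Y$.

(a) The point $\bar y$ is *efficient* if $A\cap(\bar y-K)=\{\bar y\}$.

(b) It is *strictly efficient* (see [3, 7]) if $y_n\in A$ and $\ell(\bar y,y_n)\to0$ imply $y_n\to\bar y$.

(c) It is *strictly efficient of order $q$* if there are $M,\delta>0$ such that
$$\|y-\bar y\|^q\le M\ell(\bar y,y)\qquad\text{whenever }y\in A\text{ and }\ell(\bar y,y)\le\delta.$$

Clearly (c) implies (b), and (b) implies (a). For compact $A$, (a) implies (b). For bounded $A$, the restriction $\ell(\bar y,y)\le\delta$ can be dropped, and order $1$ is super efficiency in the sense of [5].

We use the following minimal element principle, which goes back to [8].

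**Lemma 2.2** (see [16, Theorem 3.7]). *Let $\preceq$ be a reflexive and transitive relation on a metric space $Z$. Suppose that every decreasing sequence is Cauchy and has a lower bound in $Z$. Then, for every $z_0\in Z$, there is $\bar z\preceq z_0$ such that $z\preceq\bar z$ implies $z=\bar z$.*

## 3 Lower estimates for perturbation sets and cones

Throughout, $1\le q<\infty$. The letter $H$ denotes a nonempty subset of $K$ with $0\notin H+K$. Note that $tH+K\subset sH+K$ for $t\ge s\ge0$. The first definition needs no topology.

**Definition 3.1.** The set $H$ *has order $q$* with constant $c>0$ if, for all finite families $t_i>0$ and $h_i\in H$,
$$\sum_i t_ih_i\notin H+K\quad\Longrightarrow\quad\sum_i t_i^q\le c^q.$$
We denote by $q(H)\in[1,\infty]$ the infimum of the orders of $H$, with $\inf\emptyset=\infty$.

By homogeneity, order $q$ with constant $c$ means that
$$t_1H+\dots+t_nH\subset sH+K\qquad\text{whenever }s>0\text{ and }(cs)^q<\sum_it_i^q. \tag{3.1}$$
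If $H+K$ is convex, then $H$ has order $1$ with constant $1$. More generally, $H$ has order $1$ exactly when ${\rm conv}H\subset sH+K$ for some $s>0$.

**Definition 3.2.** The cone $K$ *satisfies a lower $q$-estimate* with constant $C\ge1$ if (1.1) holds for all finite families in $K$. We denote by $q(K)\in[1,\infty]$ the infimum of such $q$.

**Proposition 3.3.** *The cone $K$ satisfies a lower $q$-estimate if and only if it is normal and $H_K$ has order $q$.*

*Proof.* Inequality (1.1) for two vectors gives normality with $\nu=C$. An element of $K$ outside $H_K+K$ has norm less than $1$. Hence (1.1) also gives order $q$ with $c=C$.

Conversely, scale nonzero vectors $k_i\in K$ so that $\|\sum k_i\|=1/(2\nu)$. By normality, $\sum k_i\notin H_K+K$, so $\sum\|k_i\|^q\le c^q$. Thus (1.1) holds with $C=2\nu c$. □

The next result uses a multiplicativity argument familiar from the theory of type and cotype [19].

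**Proposition 3.4.** *Let $n\ge2$. If $1\le r<q(H)$, there are $h_1,\dots,h_n\in H$ such that $n^{-1/r}\sum h_i\notin H+K$. If $q(H)=\infty$, the same holds with $1/2$ in place of $n^{-1/r}$.*

*Proof.* Let $0<\tau<1$, and suppose that $\tau(h_1+\dots+h_n)\in H+K$ for all $h_i\in H$. By induction, $\tau^s$ times a sum of $n^s$ elements of $H$ lies in $H+K$, for $s=0,1,\dots$.

Suppose that $\sum t_ih_i\notin H+K$. Then, for each $s$, fewer than $n^s$ indices satisfy $t_i\ge\tau^s$. Consequently,
$$\sum_it_i^q\le\sum_{s\ge1}n^s\tau^{(s-1)q}.$$
So $H$ has order $q$ whenever $n\tau^q<1$. For $\tau=n^{-1/r}$ this gives $q(H)\le r$, and for $\tau=1/2$ it gives $q(H)<\infty$. □

**Example 3.5.** (a) The positive cone of $L^p(\mu)$, $1\le p<\infty$, satisfies a lower $p$-estimate with $C=1$. In infinite dimension, disjoint unit vectors show that $q(K)=p$. In the same way, $q(K)=\infty$ for the positive cones of $c_0$, $C[0,1]$ and $L^\infty[0,1]$.

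(b) Let $(r_i)$ be the Rademacher functions, and write $L^2(Y)=L^2([0,1];Y)$. Recall that $Y$ has *cotype $q$* if $(\sum\|y_i\|^q)^{1/q}\le C_q\|\sum r_iy_i\|_{L^2(Y)}$ for all finite families in $Y$. In a normal cone, $\|\sum\pm k_i\|\le2\nu\|\sum k_i\|$. Hence every normal cone in a space of cotype $q$ satisfies a lower $q$-estimate. In a Hilbert space one can take $q=2$.

## 4 A Lipschitz nonconvex separation functional

A lower estimate concerns only exact improvements. The following functional turns it into an inequality between arbitrary points, with the same exponent. No lattice structure is used.

**Proposition 4.1.** *Let $K$ satisfy a lower $q$-estimate with constant $C$, and put $L=3Cq(16C)^{q-1}$. There is an $L$-Lipschitz function $\varphi:Y\to\mathbb R$ such that*
$$\|y-y'\|^q\le\varphi(y)-\varphi(y')+L\,\ell(y,y')\qquad\text{for all }y,y'\in B. \tag{4.1}$$

*Proof.* For a finite, possibly empty, family $\mathbf k=(k_i)$ in $K$, put $\sigma(\mathbf k)=(\sum\|k_i\|^q)^{1/q}$. Define
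$$\Psi(y)=\sup_{\mathbf k}\Big\{\sigma(\mathbf k)-2C\Big\|y-\sum_ik_i\Big\|\Big\}.$$
By (1.1), $\|y-\sum k_i\|\ge\sigma(\mathbf k)/C-\|y\|$. So the expression in braces is at most $2C\|y\|-\sigma(\mathbf k)$, while the empty family gives $-2C\|y\|$. Therefore $\Psi$ is finite and $2C$-Lipschitz, and the supremum may be restricted to families with
$$\sigma(\mathbf k)\le4C\|y\|. \tag{4.2}$$

Let $y\in B$ and $k\in K$, with $0<a=\|k\|\le4$. Take a family satisfying (4.2), append $k$ to it, and evaluate the expression in braces at $y+k$. The penalty term is unchanged. By concavity of $t^{1/q}$, the first term increases by
$$(\sigma^q+a^q)^{1/q}-\sigma\ge\frac{a^q}{q(\sigma+a)^{q-1}}\ge\frac{a^q}{q(8C)^{q-1}}.$$
Thus $\varphi=q(16C)^{q-1}\Psi$ is $(2L/3)$-Lipschitz and satisfies
$$\varphi(y+k)-\varphi(y)\ge2^{q-1}\|k\|^q\qquad(y\in B,\ k\in K,\ \|k\|\le4).$$

Now let $y,y'\in B$, and take $k\in K$ with $\eta=\|y-y'-k\|\le2$. Then $\|k\|\le4$, and
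$$\begin{aligned}\|y-y'\|^q&\le2^{q-1}\|k\|^q+4^{q-1}\eta\\&\le\varphi(y'+k)-\varphi(y')+4^{q-1}\eta\\&\le\varphi(y)-\varphi(y')+L\eta.\end{aligned}$$
The choice $k=0$ is admissible, so the infimum of the admissible values of $\eta$ is $\ell(y,y')$. This proves (4.1). □

**Remark 4.2.** Inequality (4.1) gives $\varphi(-h)\le\varphi(0)-1$ for all $h\in H_K$. If $\varphi$ were convex, it would follow that $0\notin{\rm cl\,conv}H_K$. By separation, $K$ would then have a bounded base. So even for $K=\ell^2_+$, no continuous convex functional can replace $\varphi$.

## 5 EVPs with set-valued objective functions and nonconvex perturbations

We first determine which sets $H$ can serve as perturbations under the boundedness assumption of [20].

**Theorem 5.1.** *Let $Y$ be a real vector space and let $c>0$. The following statements are equivalent.*

(i) *$H$ has order $q$ with constant $c$.*

(ii) *Whenever $(X,d)$ is complete, $f:X\to2^Y$ is $K$-slm, $\epsilon,\lambda>0$ and $f(x_0)\not\subset f(X)+\epsilon H+K$, there is $\bar x\in X$ such that*

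(a) $f(x_0)\subset f(\bar x)+\theta\epsilon\,(d(x_0,\bar x)/\lambda)^{1/q}H+K$ *for all* $\theta\in[0,1)$;

(b) $f(\bar x)\not\subset f(x)+c\epsilon\,(d(\bar x,x)/\lambda)^{1/q}H+K$ *for all* $x\ne\bar x$;

(c) $d(x_0,\bar x)\le\lambda$.

*Proof.* (i)⇒(ii). Let $D(x,x')$ be the supremum of $\sum t_i^q$ over all finite, possibly empty, families of positive numbers such that
$$f(x)\subset f(x')+t_1H+\dots+t_nH+K,$$
with $\sup\emptyset=-\infty$. Then $D(x,x')\ge0$ exactly when $f(x)\subset f(x')+K$. Concatenating families gives $D(x,x'')\ge D(x,x')+D(x',x'')$ when both terms on the right are nonnegative. By (3.1) and the assumption on $x_0$,
$$D(x_0,x)\le(c\epsilon)^q\qquad\text{for all }x\in X. \tag{5.1}$$

Put $\gamma=(c\epsilon)^q/\lambda$, and write $x'\preceq x$ if $D(x,x')\ge\gamma d(x,x')$. This relation is reflexive and transitive. Let $(x_n)_{n\ge1}$ be decreasing in $Z=\{x:x\preceq x_0\}$. By (5.1), $\sum d(x_n,x_{n+1})\le\lambda$, so $(x_n)$ converges to some $u$. Since $f$ is $K$-slm, $D(x_m,u)\ge0$ for all $m$. Hence
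$$D(x_n,u)\ge D(x_n,x_m)\ge\gamma d(x_n,x_m)\qquad(m>n).$$
Letting $m\to\infty$ gives $u\preceq x_n$.

Lemma 2.2 now provides a minimal point $\bar x\in Z$. Its minimality gives (b). The inequality $D(x_0,\bar x)\ge\gamma d(x_0,\bar x)$ gives (a) by (3.1), and (c) by (5.1).

(ii)⇒(i). Suppose that $\sum_{i=1}^nt_ih_i\notin H+K$. Let $X=\{s_0,\dots,s_n\}\subset\mathbb R$, where $s_i-s_{i-1}=(t_i/c)^q$, and put $f(s_i)=\{-\sum_{j\le i}t_jh_j\}$. The hypotheses of (ii) hold with $x_0=s_0$ and $\epsilon=\lambda=1$. Conclusion (b) forces $\bar x=s_n$, and then (c) gives $\sum t_i^q\le c^q$. □

**Remark 5.2.** For convex $H+K$, the implication (i)⇒(ii) is a principle of the type proved in [18, 20]. Since we assume no closedness, (a) has $\theta<1$. More generally, when $c=1$, the perturbation is essentially a set-valued metric, as in [14, 16].

Powers lose no perturbation sets. Suppose that $q(H)=\infty$, and let $\omega>0$ be any function with $\omega(s)\to0$ as $s\to0$. Choose $s$ with $\omega(s)\le1/2$, and $n>\max(1,1/s)$. In the last paragraph of the proof, take $s_i=is$, $t_i=1/2$, and $h_i$ from Proposition 3.4. Then (b) and (c) cannot both hold for the perturbation $\epsilon\,\omega(d/\lambda)H$.

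The next principle also controls competitors that involve a loss. Moreover, a single value $\bar y\in f(\bar x)$ serves against all of them.

**Theorem 5.3.** *Let $K$ satisfy a lower $q$-estimate, and let $L$ be as in Proposition 4.1. Let $f:X\to2^Y$, $y_0\in f(x_0)$, $0<\delta\le\epsilon$ and $\lambda>0$. Assume that*

(i) *$(X,d)$ is complete and ${\rm gr}f$ is closed;*

(ii) *$\|y-y_0\|\le\epsilon$ for every $y\in f(X)$ with $\ell(y_0,y)\le2\delta$.*

*Then there is $(\bar x,\bar y)\in{\rm gr}f$ such that*

(a) $\ell(y_0,\bar y)\le\delta$, $\|\bar y-y_0\|\le\epsilon$ *and* $d(x_0,\bar x)\le\lambda$;

(b) *for every $(x,y)\in{\rm gr}f$ with $\ell(\bar y,y)\le\delta$,*
$$\Big(\frac{\|y-\bar y\|}{\epsilon}\Big)^q\le2L\Big(\frac{\ell(\bar y,y)}{\delta}+\frac{d(\bar x,x)}{\lambda}\Big).$$

*Proof.* After translation and scaling in $Y$, we may assume that $y_0=0$ and $\delta\le\epsilon=1$. The set
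$$Z=\{(x,y)\in{\rm gr}f:\ell(0,y)\le2\delta\}$$
is complete by (i), and it lies in $X\times B$ by (ii). On $Z$, write $(x',y')\preceq(x,y)$ if
$$L\Big(\frac{\ell(y,y')}\delta+\frac{d(x,x')}\lambda\Big)\le\varphi(y)-\varphi(y').$$
This relation is reflexive, transitive and closed. When it holds, (4.1) and $\delta\le1$ give
$$\|y-y'\|^q\le2(\varphi(y)-\varphi(y')),\qquad d(x,x')\le\frac\lambda L(\varphi(y)-\varphi(y')).$$
Since $\varphi$ is bounded on $B$, every decreasing sequence is Cauchy, and its limit is a lower bound.

Let $(\bar x,\bar y)\preceq(x_0,0)$ be given by Lemma 2.2. Since $\varphi(0)-\varphi(\bar y)\le L$, we obtain (a). A pair $(x,y)$ as in (b) belongs to $Z$ by the triangle inequality. If it differs from $(\bar x,\bar y)$, minimality gives
$$\varphi(\bar y)-\varphi(y)<L\Big(\frac{\ell(\bar y,y)}\delta+\frac{d(\bar x,x)}\lambda\Big).$$
Together with (4.1), this proves (b). □

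Condition (ii) involves a neighbourhood of a lower section. For generating cones, it follows from the $H$-lower boundedness of [20, Section 3], required at every point.

**Proposition 5.4.** *Let $K-K=Y$. Suppose that for each $y\in Y$ there is $\epsilon>0$ such that $f(X)\cap(y-\epsilon H_K-K)=\emptyset$. Then every $y_0\in f(X)$ satisfies condition (ii) of Theorem 5.3 for some $0<\delta\le\epsilon$.*

*Proof.* Otherwise there are $y_n\in f(X)$ and $z_n\in Y$ such that $y_n\le y_0+z_n$, $\|z_n\|\le2^{-n}$ and $\|y_n\|\to\infty$. By the Krein–Šmulian theorem (see [1, Chapter 2]), there is $M$ such that each $z\in Y$ lies below some $u\in K$ with $\|u\|\le M\|z\|$. Choose such a vector $u_n$ for each $z_n$, and put $y=y_0+\sum u_n$.

Then $y-y_n\in K$ and $\|y-y_n\|\to\infty$. So, for every $\epsilon$, eventually $y_n\in y-\epsilon H_K-K$. This is a contradiction. □

## 6 Strictly efficient points of order $q$

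Theorem 5.3 has content even when $X$ is a single point.

**Corollary 6.1.** *Let $K$ satisfy a lower $q$-estimate, and let $A\subset Y$ be nonempty and closed.*

(a) *If ${\rm diam}A\le\epsilon$ and $0<\delta\le\epsilon$, then for every $y_0\in A$ there is $\bar y\in A$ such that $\ell(y_0,\bar y)\le\delta$ and*
$$\|y-\bar y\|^q\le\frac{2L\epsilon^q}{\delta}\,\ell(\bar y,y)\qquad\text{for all }y\in A.$$

(b) *The strictly efficient points of order $q$ are norm dense in the set of strictly efficient points of $A$. If $A$ is compact, they are dense in the efficient set.*

(c) *If $K-K=Y$ and every section $A\cap(y-K)$, $y\in Y$, is bounded, then $A$ has a strictly efficient point of order $q$.*

*Proof.* Apply Theorem 5.3 with $X=\{x_0\}$ and $f(x_0)=A$. In (a), condition (ii) is automatic, and the inequality is trivial when $\ell(\bar y,y)>\delta$. For (b), a strictly efficient point $y_0$ satisfies (ii) for every $\epsilon>0$ and sufficiently small $\delta$. For (c), normality and the boundedness of the sections give the hypothesis of Proposition 5.4. □

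Part (b) cannot be extended to all efficient points of noncompact sets, even convex sets in $\ell^2$; see [9, Proposition 3.7].

The converse results in this section and the next use two families of compact convex sets.

**Example 6.2.** Suppose that $K$ is not normal. Given $\eta_j>0$, choose $k_j,k_j'\in K$ with $\|k_j\|=2^{-j}$ and $\|k_j+k_j'\|\le\eta_j$. The set
$$A=\Big\{\sum_ja_jk_j:0\le a_j\le1\Big\}$$
is compact and convex.

**Example 6.3.** Suppose that $K$ is normal with constant $\nu$. For each $j\ge1$, take finitely many nonzero vectors $k_{ji}\in K$ and weights $w_{ji}>0$, such that
$$\nu\sum_j\Big\|\sum_ik_{ji}\Big\|\le1,\qquad\sum_iw_{ji}=1\quad\text{for each }j.$$
Put
$$y(a)=-\sum_j\sum_ia_{ji}k_{ji},\qquad T=\Big\{a:0\le a_{ji}\le1,\ \sum_{j,i}w_{ji}a_{ji}\le1\Big\},\qquad A=y(T).$$
By normality, the series converges uniformly on the cube $0\le a_{ji}\le1$, and $\|y(a)\|\le1$ there. The set $T$ is convex and compact in the product topology, so $A$ is convex and compact. For $a\in T$, we have $\sum_iw_{ji}a_{ji}\to0$ as $j\to\infty$. Hence
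$$\text{for all large }j\text{ there is }i\text{ with }a_{ji}\le1/2. \tag{6.1}$$

**Theorem 6.4.** *Let $K\ne\{0\}$ be a closed convex cone in a Banach space $Y$, and let $1\le q<\infty$. The following statements are equivalent.*

(i) *$K$ satisfies a lower $q$-estimate.*

(ii) *$K$ is normal, and the principle in Theorem 5.1(ii) holds for $H=H_K$ and some $c$.*

(iii) *For some $L$, there is an $L$-Lipschitz function satisfying (4.1).*

(iv) *For some $L$, the principle in Theorem 5.3 holds.*

(v) *Every nonempty closed bounded subset of $Y$ has a strictly efficient point of order $q$.*

(vi) *Every nonempty compact convex subset of $Y$ has a strictly efficient point of order $q$.*

*Proof.* Proposition 3.3 and Theorem 5.1 give (i)⇔(ii), and Proposition 4.1 gives (i)⇒(iii). The proof of Theorem 5.3 uses only (iii), so (iii)⇒(iv). Taking $X$ to be a point gives (iv)⇒(v), and (v)⇒(vi) is clear. It remains to show that (vi) fails if (i) fails.

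**Case 1.** $K$ is not normal. Take $A$ from Example 6.2 with $\eta_j=2^{-jq}/j$, and let $\bar y\in A$. For each $j$, one of the points $y=\bar y\pm k_j/2$ belongs to $A$. For either sign,
$$\ell(\bar y,y)\le\eta_j,\qquad\|y-\bar y\|^q=2^{-q}j\eta_j.$$
Thus $\bar y$ is not strictly efficient of order $q$.

**Case 2.** $K$ is normal. Since (i) fails, there are finite families of nonzero vectors $k_{ji}\in K$ with
$$\Big\|\sum_ik_{ji}\Big\|\le\frac{2^{-j}}\nu,\qquad M_j:=\sum_i\|k_{ji}\|^q\ge j.$$
Take $A$ from Example 6.3 with $w_{ji}=\|k_{ji}\|^q/M_j$. Let $\bar y=y(a)$, where $a\in T$. For large $j\ge2$, choose $i$ by (6.1), and write $k=k_{ji}$ and $w=w_{ji}$. Since $\|k\|\le1$, we have $w\le\|k\|/j$.

Multiply $a$ by $1-w/2$, and then add $1/2$ to its $(j,i)$ coordinate. The resulting point $a'$ belongs to $T$. For $y=y(a')$, we have $\bar y-y=(k+w\bar y)/2$. Therefore
$$\ell(\bar y,y)\le\frac w2\le\frac1j,\qquad\|y-\bar y\|^q\ge\Big(\frac{\|k\|}4\Big)^q\ge4^{-q}jw.$$
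Again $\bar y$ is not strictly efficient of order $q$. □

For objectives whose values are random vectors, the theorem characterizes cotype exactly.

**Corollary 6.5.** *Let $2\le q<\infty$. A Banach space $Y$ has cotype $q$ if and only if, for every closed normal cone in $L^2(Y)$, every nonempty closed bounded set has a strictly efficient point of order $q$.*

*Proof.* If $Y$ has cotype $q$, then so does $L^2(Y)$; see [10, Chapter 11]. Apply Example 3.5(b) and Theorem 6.4.

If $Y$ does not have cotype $q$, list in one sequence $(y_i)$ finite families violating the cotype inequality with constants $1,2,\dots$. Let $K$ be the closed convex cone generated by the functions $r_iy_i$. The norm $\|\sum a_ir_iy_i\|_{L^2(Y)}$ is convex and even in each $a_i$, so it is nondecreasing in $|a_i|$. Hence $K$ is normal. It satisfies no lower $q$-estimate, so statement (v) of Theorem 6.4 fails. □

## 7 The Hölder exponent of stability

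A *modulus* is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(\eta)\to0$ as $\eta\to0$.

**Definition 7.1.** A point $\bar y\in A$ is *stable with modulus $\omega$* if there are $M,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, every closed set within Hausdorff distance $\eta$ of $A$ has an efficient point within distance $M\omega(\eta)$ of $\bar y$.

To disprove stability, it is not enough to dominate $\bar y$: all efficient points near $\bar y$ must disappear. For this we need vectors of $K$ that have a small sum and are almost independent. The colouring step below is a standard device in the theory of restricted invertibility; compare [6].

**Lemma 7.2.** *Let $K$ be normal with constant $\nu$, let $1\le r<q(K)$, and let $E\subset Y$ be a subspace of finite dimension $e$. For arbitrarily large $n$, there are $h_1,\dots,h_n\in H_K$ and functionals $z_1^*,\dots,z_n^*\in Y^*$ vanishing on $E$ such that, for every $i$,*
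$$\|z_i^*\|\le\nu(e+1),\qquad\sum_{m=1}^n|z_i^*(h_m)-\delta_{im}|\le\frac18,\qquad\Big\|\sum_{m=1}^nh_m\Big\|\le n^{1/r}.$$
*Here $\delta_{im}$ is the Kronecker symbol. If $q(K)=\infty$, the last bound can be replaced by $2\nu$.*

*Proof.* **Step 1.** We choose a family with a small sum. Let $N$ be large. If $q(K)<\infty$, choose $1<s<q(K)<p$ so close together that
$$\alpha:=\frac1p+\frac{1/s-1/p}{1-1/s}<\frac1r,$$
and put $R=N^{1/s}$. If $q(K)=\infty$, put $R=2$. Propositions 3.3 and 3.4 give $h_1,\dots,h_N\in H_K$ with $\|\sum h_i\|\le R$.

By normality, ${\rm dist}(-h_i,K)\ge1/\nu$. The Hahn–Banach theorem therefore gives functionals $u_i^*$, nonnegative on $K$, with $u_i^*(h_i)=1$ and $\|u_i^*\|\le\nu$. In particular, $\sum_mu_i^*(h_m)\le\nu R$.

**Step 2.** We pass to an almost independent subfamily. Put $\kappa=1/(8(e+1))$, and colour the indices independently and uniformly with $g=\lceil2\nu R/\kappa\rceil$ colours. Call $i$ *good* if the sum of $u_i^*(h_m)$, over the indices $m\ne i$ of the same colour as $i$, is at most $\kappa$. This sum has expectation at most $\kappa/2$. By Markov's inequality, some colouring has at least $N/2$ good indices.

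Group the good indices by colour, and discard the groups with fewer than $N/(4g)$ elements. The remaining groups contain at least $N/4$ indices in total. For a group $G$, write $h_G=\sum_{i\in G}h_i$.

If $q(K)=\infty$, choose any remaining group $G$. Its size tends to infinity with $N$, and all its subsums have norm at most $2\nu$.

If $q(K)<\infty$, the lower $p$-estimate gives $\sum_G\|h_G\|^p\le C^pR^p$. So some remaining group satisfies $\|h_G\|^p\le4C^pR^p|G|/N$. Also $|G|\ge N/(4g)\ge c_1N^{1-1/s}$. Consequently,
$$\|h_G\|\le c_2|G|^{1/p}N^{1/s-1/p}\le c_3|G|^\alpha,$$
where $c_1,c_2,c_3>0$ do not depend on $N$.

**Step 3.** We make the functionals vanish on $E$. Among the restrictions $u_i^*|_E$, $i\in G$, choose a basis of their span whose determinant has maximal absolute value. Let $J\subset G$ be its index set, so that $|J|\le e$. By Cramer's rule,
$$u_i^*|_E=\sum_{l\in J}\alpha_{il}u_l^*|_E\qquad\text{with }|\alpha_{il}|\le1.$$
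For $i\in G\setminus J$, put $z_i^*=u_i^*-\sum_{l\in J}\alpha_{il}u_l^*$. These functionals vanish on $E$ and have norm at most $\nu(e+1)$. Since all indices of $G$ are good,
$$\sum_{m\in G\setminus J}|z_i^*(h_m)-\delta_{im}|\le(e+1)\kappa=\frac18.$$
Finally, $n=|G\setminus J|$ tends to infinity with $N$. The norm of $h_{G\setminus J}$ is at most $2\nu$ if $q(K)=\infty$, and at most $c_3(n+e)^\alpha+e$ otherwise. Both bounds are at most $n^{1/r}$ for large $N$. □

**Theorem 7.3.** *Let $K\ne\{0\}$ be a closed convex cone in a Banach space.*

(a) *If $K$ satisfies a lower $q$-estimate, then every strictly efficient point of order $q$ is stable with modulus $\eta^{1/q}$. In particular, every nonempty closed bounded set has such a stable efficient point.*

(b) *If $1\le r<q(K)$, there is a nonempty compact convex set none of whose points is stable with modulus $\eta^{1/r}$.*

(c) *If $q(K)=\infty$, then for every modulus $\omega$ there is a nonempty compact convex set none of whose points is stable with modulus $\omega$.*

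*In (b) and (c), stability fails even if the perturbed sets are required to be compact and convex.*

*Proof.* (a) Let $\bar y\in A$ satisfy Definition 2.1(c) with constants $M$ and $\delta$. Let $A'$ be closed and within Hausdorff distance $\eta\le\delta/4$ of $A$. Choose $y'\in A'$ with $\|y'-\bar y\|\le2\eta$, and put $Z=A'\cap(y'-K)$.

For $z'\in Z$, choose $z\in A$ with $\|z-z'\|\le2\eta$. Then $\ell(\bar y,z)\le4\eta$, and so
$$\|z'-\bar y\|\le2\eta+(4M\eta)^{1/q}. \tag{7.1}$$
Thus $Z$ is closed and bounded. By (4.1), applied after scaling, every decreasing sequence in $Z$ is Cauchy, and its limit is a lower bound. Lemma 2.2 gives a minimal point of $Z$. It is efficient in $A'$ and satisfies (7.1).

We prove (b) and (c) together, writing $\omega(\eta)=\eta^{1/r}$ in (b).

**Case 1.** $K$ is not normal. Take $A$ from Example 6.2, where $\eta_j\le2^{-j-1}$ and $j\omega(\eta_j)<2^{-j-1}$. Its only possible efficient point is $0$. Testing Definition 7.1 on $A$ itself shows that only $0$ could be stable.

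Replace the generator $k_j$ by $-k_j'$. The resulting compact convex set is within distance $\eta_j$ of $A$, and its only possible efficient point is $-k_j'$. Since $\|k_j'\|\ge2^{-j-1}>j\omega(\eta_j)$, the point $0$ is not stable.

**Case 2.** $K$ is normal. In (b), choose $r<r'<q(K)$ and put $\beta(n)=n^{1/r'}$. In (c), put $\beta(n)=2\nu$. In both cases, $\beta(n)\ge1$ and $\beta(n)\omega(1/n)\to0$.

We construct blocks of vectors inductively, starting with $b_1=1/(2\nu)$. At stage $j$, let $E_j$ be the span of the earlier blocks, and put $D_j=\nu(1+\dim E_j)$. Lemma 7.2, applied to $E_j$, gives vectors $h_{ji}$ and functionals $z_{ji}^*$, $1\le i\le n_j$, with $\|\sum_ih_{ji}\|\le\beta(n_j)$. Take $n_j\ge j$ so large that $t_j=b_j/\beta(n_j)$ satisfies
$$\frac{t_j}{8D_j}>j\,\omega(1/n_j). \tag{7.2}$$
Put
$$k_{ji}=t_jh_{ji},\qquad w_{ji}=\frac1{n_j},\qquad b_{j+1}=\frac{t_j}{16\nu D_j}.$$
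Then $\|\sum_ik_{ji}\|\le b_j$ and $b_{j+1}\le b_j/2$. So Example 6.3 defines a compact convex set $A=y(T)$.

Let $\bar y=y(\bar a)$, where $\bar a\in T$. For large $j$, choose $i$ with $\bar a_{ji}\le1/2$ by (6.1). Define $T'$ by deleting the single term $w_{ji}a_{ji}$ from the weighted sum that defines $T$, and put $A'=y(T')$. This compact convex set contains $A$. If $a\in T'$, then $a/(1+1/n_j)\in T$. Hence $A'$ is within Hausdorff distance $1/n_j$ of $A$.

Let $y=y(a)$, where $a\in T'$, be efficient in $A'$. Then $a_{ji}=1$, since otherwise this coordinate could be increased. Apply $z_{ji}^*$ to
$$\bar y-y=\sum_{l}\sum_m(a_{lm}-\bar a_{lm})k_{lm}.$$
The blocks with $l<j$ contribute nothing. Block $j$ contributes at least $(1/2-1/8)t_j$. By normality, the later blocks have total norm at most $\sum_{l>j}2\nu b_l\le4\nu b_{j+1}$, so their contribution has absolute value at most $t_j/4$. Thus $z_{ji}^*(\bar y-y)\ge t_j/8$, and (7.2) gives
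$$\|y-\bar y\|\ge\frac{t_j}{8D_j}>j\,\omega(1/n_j).$$
This holds for every efficient point of $A'$ and all large $j$. Therefore $\bar y$ is not stable with modulus $\omega$. □

**Remark 7.4.** Exponents greater than $1$ are excluded by translating a singleton. So $1/q(K)$ is the critical exponent for every cone. It is attained whenever $K$ satisfies a lower $q(K)$-estimate. In particular, the best exponent for the positive cone of an infinite-dimensional $L^p$ space, $1\le p<\infty$, is exactly $1/p$. If the infimum defining $q(K)$ is finite but not attained, Theorem 6.4 gives sets with no strictly efficient point of order $q(K)$. We do not decide whether stability can hold at that endpoint.
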